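# Degree-robust preconditioning of the isogeometric mass matrix for a class of singular parametrizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with the isogeometric mass matrix when the parametrization may degenerate at vertices, edges and faces of the patches. Given $q\ge1$, a degree $p$ and an open knot vector, we construct one basis of the univariate spline space that diagonalizes, up to a factor depending only on $q$, the mass matrices of all weights $w$ for which $x^{-q}w$ is non-increasing and $(1-x)^{-q}w$ is non-decreasing. This gives a preconditioner whenever the Jacobian determinant is, up to a factor $\Theta$, of this type in each variable. Examples are polar and spherical maps and all Bézier patches whose Jacobian has non-negative Bernstein coefficients. On conforming multipatch domains in $\mathbb R^d$ we prove that the condition number is at most $C(q)^d\Theta^2$, for every degree, all knot vectors and any arrangement of the patches. On quasi-uniform or algebraically graded meshes with uniform continuity, one application costs $O(p)$ operations per degree of freedom.

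## 1. Introduction

Isogeometric analysis [11] represents both the geometry and the solution of a differential problem by splines. High-degree smooth splines are among its main attractions. Singular parametrizations are also common, since they arise whenever a disc, a ball or a wedge is described by one tensor-product patch. This paper concerns the Galerkin mass matrix $\mathbf M$, which has to be inverted in explicit dynamics and in $L^2$-projections, when both features are present.

On the reference cube the mass matrix $\widehat{\mathbf M}$ is a Kronecker product, and several methods correct it for the Jacobian determinant $\omega$, see [6, 10]. Our starting point is the work of Loli, Sangalli and Tani [15], who scale $\widehat{\mathbf M}$ on both sides by a diagonal matrix. Their preconditioner costs $O(pN_{\rm dof})$ operations, where $N_{\rm dof}$ is the number of unknowns. For fixed degree, quasi-uniform knots and regular parametrizations, they prove that the condition number tends to 1 under mesh refinement on one patch, and that it is $O(N_{\rm adj}^2)$ when up to $N_{\rm adj}$ patches meet. The dependence on $p$ and the singular case are studied there only by experiments, which show a slow growth with $p$.

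The degree-independent bounds that we know of need a regular parametrization. For the weight-adjusted inverse of [6], Owezarek and Barham [17] prove the bound $(\omega_{\min}+\omega_{\max})^2/(4\omega_{\min}\omega_{\max})$. The single patch bounds of [13] for 1-forms also assume a non-singular map. If $\omega$ is a sum of at most two separable terms, a single patch can be treated exactly by fast diagonalization [20], but the basis then depends on $\omega$. For splines of fixed degree on dyadic meshes, Beuchler, Schneider and Schwab [3] show that wavelets almost diagonalize mass matrices with degenerate weights. For growing degree, even the Gauss–Lobatto basis of polynomials fails to do so for the weight of the Duffy map [18].

We construct a basis $\{\varphi_i\}$ of the univariate spline space, and nodes $x_i$, such that
$$
\int_0^1 w\Big(\sum_i c_i\varphi_i\Big)^2dx\ \approx\ \sum_i w(x_i)\,c_i^2 \tag{1.1}
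$$
for all weights in the class described in the abstract, with constants depending only on $q$. Tensorization gives a preconditioner that is robust with respect to the degree, the knots and the patch layout, for all geometries that satisfy Assumptions 1 and 2 below. It uses the geometry only through point values of $\omega$. Under a mild condition on the knots, its cost is of the same order as in [15]. We also show that no diagonal scaling of $\widehat{\mathbf M}$ is degree-robust on this class of geometries.

The main step is to prove that spline spaces are $K$-closed, in the sense of [19], in couples of power-weighted $L^2$ spaces, uniformly in the degree and the knots. The model for this is the theory of weighted Hardy spaces [7, 14], from which we take the idea of an analytic partition of unity. We also borrow duality arguments from Müntz approximation [5, 16] and pseudoanalytic extensions [9].

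Section 2 fixes the notation. Sections 3 and 4 treat single patch and multipatch domains, and Section 5 the cost. Section 6 contains examples and the lower bound, and Section 7 concludes.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Unless stated otherwise, the constants $C,c>0$ depend only on the exponents $q,a,b$ introduced below. They never depend on the degree or on the knots. A norm without subscript is the $L^2$ norm.

### 2.1. B-splines

Let $p\ge1$ and $k:=p+1$. Let $T=(t_1\le\dots\le t_n)$ be positive numbers, each repeated at most $k$ times. We denote by $\mathcal S(T)$ the span of the $n$ B-splines of degree $p$ whose knot vector consists of $k$ zeros followed by $T$, regarded as functions on $[0,\infty)$; see [8]. If the $t_j$ are distinct, then
$$
\mathcal S(T)=\operatorname{span}\{g_{t_1},\dots,g_{t_n}\},\qquad g_t(x):=(1-x/t)_+^p .
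$$
B-splines are bounded by 1, and their values at points outside $T$ depend continuously on $T$. We can therefore prove our inequalities for distinct knots and pass to the limit.

If the last $k$ entries of $T$ equal 1 and the others have multiplicity at most $p$, we obtain the usual spline space on $[0,1]$ with an open knot vector. We call it $\mathcal S$ and its dimension $m$. Values at $x=1$ are left limits.

### 2.2. Isogeometric space on a patch

Let $\Omega=\boldsymbol F(\widehat\Omega)$ with $\widehat\Omega=(0,1)^d$ and $\omega:=|\det D\boldsymbol F|$. Let $\widehat B_i$ be the tensor-product B-splines of $d$ spaces $\mathcal S_1,\dots,\mathcal S_d$ as above. The mass matrix is
$$
[\mathbf M]_{i,j}=\int_{\widehat\Omega}\widehat B_i\widehat B_j\,\omega\,d\boldsymbol x .
$$

For $q\ge1$, let $\mathcal W_q$ be the set of positive functions $w$ on $(0,1)$ such that $x^{-q}w(x)$ is non-increasing and $(1-x)^{-q}w(x)$ is non-decreasing. Equivalently,
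$$
w(y)\le\max\Big\{\frac yx,\frac{1-y}{1-x}\Big\}^q\,w(x),\qquad x,y\in(0,1). \tag{2.1}
$$
This is a convex cone, and it contains $x^\alpha(1-x)^\beta$ for $0\le\alpha,\beta\le q$.

**Assumption 1.** It holds $\widetilde\omega\le\omega\le\Theta\,\widetilde\omega$ on $\widehat\Omega$, where $\widetilde\omega$ belongs to $\mathcal W_q$ in each variable when the others are fixed.

Examples are given in Section 6.

### 2.3. Isogeometric spaces on a multipatch domain

Let $\Omega$ be made of disjoint patches $\Omega^{(r)}=\boldsymbol F^{(r)}(\widehat\Omega)$. Each has its own knot vectors, and the degree is the same for all.

**Assumption 2.** Every patch satisfies Assumption 1 with the same $q$ and $\Theta$. Every interface is described by an isometry between two faces, of any dimension, of the reference cubes, which matches their knot vectors.

The space $\mathcal V$ consists of the patchwise isogeometric functions whose parametric traces agree on all interfaces. For regular patches this is the usual $C^0$ space. We also allow the requirement that the trace on a face vanishes, or that it is independent of some variables, as is customary on collapsed faces. The standard basis of $\mathcal V$ is obtained by identifying or removing B-spline coefficients.

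## 3. Mass preconditioner on a patch

Divide $(0,1)$ into the *dyadic intervals* $[2^{-j-1},2^{-j}]$ and $[1-2^{-j},1-2^{-j-1}]$, $j\ge1$. For each such interval $I$, let $\mathcal S_I$ be the span of the B-splines supported in $I$. The basis $\varphi_1,\dots,\varphi_m$ of $\mathcal S$ consists of the following functions, all normalized in $L^2(0,1)$:

1. an $L^2$-orthogonal basis of each $\mathcal S_I$;
2. the function $\varphi_{\rm L}\in\mathcal S$ that minimizes $\int x^qu^2$ subject to $u(0)=1$, $u(1)=0$, and the function $\varphi_{\rm R}\in\mathcal S$ that minimizes $\int(1-x)^qu^2$ subject to $u(0)=0$, $u(1)=1$;
3. a basis of
$$
Y:=\{u\in\mathcal S:\ u(0)=u(1)=0,\ u\perp\mathcal S_I\text{ in }L^2\text{ for all }I\}
$$
that is orthogonal for both weights $x^q$ and $(1-x)^q$, that is, a basis of generalized eigenvectors.

The nodes are $x_i:=\int_0^1x\varphi_i^2\,dx$. Let the columns of $\mathbf Q_\ell$ hold the B-spline coefficients of this basis for $\mathcal S_\ell$. Let $\mathbf D$ be the diagonal matrix of the values of $\omega$ on the tensor-product grid of nodes. The preconditioner is defined by
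$$
\mathbf P^{-1}:=\mathbf Q\,\mathbf D^{-1}\mathbf Q^T,\qquad\mathbf Q:=\mathbf Q_d\otimes\dots\otimes\mathbf Q_1. \tag{3.1}
$$

Sections 3.1 and 3.2 provide the estimate needed for the third group of functions, and Section 3.3 the one for the second.

### 3.1. Splitting a spline near one endpoint

Throughout this subsection, $-\frac14\le a\le0<b$ and the knots are distinct. Our aim is Proposition 1, which cuts a spline at a given distance from 0 without leaving $\mathcal S(T)$. We work with the jumps of the $p$-th derivative in the variable $\tau=\log x$, because multiplying the jumps by any function preserves $\mathcal S(T)$.

Let $\tau_j:=\log t_j$, and let $E$ be the complex span of the Dirac masses $\delta_{\tau_j}$. To a function $u$ on $(0,\infty)$ we associate the distribution
$$
\mu_u:=\prod_{j=0}^p\Big(1-\frac{\partial_\tau}{j+\frac12}\Big)\big[e^{\tau/2}u(e^\tau)\big].
$$
Since $\mu_{g_t}$ is a non-zero multiple of $\delta_{\log t}$, this identifies the complexification of $\mathcal S(T)$ with $E$. Put
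$$
\langle\xi\rangle:=\min\{1+|\xi|,k\},\qquad V(\xi):=\int_0^k\log\frac{|y+i\xi|}{y}\,dy=\xi\arctan\frac k\xi+\frac k2\log\Big(1+\frac{\xi^2}{k^2}\Big).
$$
The function $V$ is even and increases with $k$. On $(0,\infty)$ it is concave, with $V'(\xi)=\arctan(k/\xi)$. Moreover $V(\xi)+\xi^2/(2k)$ is convex on $\mathbb R$.

With $\widehat\mu(\xi)=\int e^{-i\xi\tau}\mu(\tau)\,d\tau$, we define
$$
\|\mu\|_\psi:=\|\psi\,e^{-V}\widehat\mu\|,\qquad\|\mu\|_*:=\|\mu\|_{\langle\cdot\rangle^a}.
$$
All weights $\psi$ used below satisfy $\psi(\xi)\le(1+|\xi-\eta|)^C\psi(\eta)$. Finally, $\gamma_l(\tau):=e^{-(\tau-l)^2}$ and $\gamma:=\gamma_0$.

**Lemma 1.** *For $\alpha\in\{a,b\}$ it holds*
$$
\|x^\alpha u\|\approx\|e^{\alpha\tau}\mu_u\|_{(\langle\cdot\rangle/k)^\alpha},\qquad\|\gamma_l\mu\|_\psi\lesssim\|\mu\|_\psi,
$$
$$
\int_{\mathbb R}e^{2\alpha l}\|\gamma_l\mu\|_\psi^2\,dl\approx\|e^{\alpha\tau}\mu\|_\psi^2,\qquad\Big\|e^{\alpha\tau}\!\int_{\mathbb R}\gamma_l\mu_l\,dl\Big\|_\psi^2\lesssim\int_{\mathbb R}e^{2\alpha l}\|\mu_l\|_\psi^2\,dl .
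$$

*Proof.* The Fourier transform of $e^{\alpha\tau}\mu_u$ is that of $e^{(\alpha+1/2)\tau}u(e^\tau)$ multiplied by $\prod_j(j+\frac12+\alpha-i\xi)/(j+\frac12)$. Expand in $\alpha$ and compare sums with integrals by the midpoint rule, with errors $O((j+1)^{-2})$. The logarithm of the modulus of the product is then $V(\xi)+\alpha\log(k/\langle\xi\rangle)+O(1)$. Plancherel's theorem gives the first claim.

Between $\xi$ and $\eta$, the function $\psi e^{-V}$ changes by at most a factor $e^{C|\xi-\eta|}$. The second claim thus follows from Young's inequality. For $\alpha=0$, the third follows from
$$
\int|\widehat{\gamma_l\mu}(\xi)|^2dl=\frac1{2\pi}\int|\widehat\gamma(\xi-\eta)|^2|\widehat\mu(\eta)|^2d\eta,
$$
and the fourth follows by duality from the same computation with $e^V/\psi$. For other $\alpha$, use that $e^{\pm\alpha(\tau-l)}\gamma_l=e^{\alpha^2/4}\gamma_{l\pm\alpha/2}$. ∎

We measure the local resolution of $E$ by how well it approximates one more Dirac mass. Let
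$$
\Delta(\tau):=\min_{\mu\in E}\|\delta_\tau-\mu\|_*\le\|e^{-V}\|\le C_0,
$$
with $C_0$ absolute, and
$$
\nu(\tau):=\min\Big\{k,\ 1+\log\frac{C_0}{\max_{|\sigma-\tau|\le1}\Delta(\sigma)}\Big\}\in[1,k].
$$
Lemma 5 will show that, near $\tau$, the space $E$ approximates all frequencies with $\langle\xi\rangle$ well below $\nu(\tau)$, and contains almost none with $\langle\xi\rangle$ well above it.

By duality, $\Delta(\tau)$ is the maximum of $|F(\tau)|$ over all *annihilators*
$$
F(\tau)=\int h(\xi)e^{i\xi\tau}d\xi,\qquad\|\langle\cdot\rangle^{-a}e^Vh\|\le1,\qquad F(\tau_j)=0\ \text{ for all }j .
$$
In particular $\|e^Vh\|\le1$. For $0<\theta<\pi/2$ let $\Lambda(\theta):=k\cot\theta$, so that $V'(\Lambda(\theta))=\theta$. We extend $F$, not analytically, by
$$
F(\zeta):=\int_{-\Lambda(\theta)}^\infty h(\xi)e^{i\xi\zeta}d\xi,\qquad\zeta=\tau+i\theta,
$$
and by the integral over $(-\infty,\Lambda(\theta))$ for $\zeta=\tau-i\theta$.

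Fix $\theta_1\in(0,\pi/2)$, and let $G$ be the entire function obtained by integrating only over $|\xi|\le\Lambda(\theta_1)$. With constants depending on $\theta_1$,
$$
|G|+|G'|\le C,\qquad|F-G|+|\partial_\tau(F-G)|\le Ce^{-ck}\qquad\text{for }|\operatorname{Im}\zeta|\le\theta_1. \tag{3.2}
$$
Indeed, $V(\xi)-\theta|\xi|\ge\frac k2\log(1+\xi^2/k^2)$ for $|\xi|\le\Lambda(\theta)$. By concavity, this gives $V(\xi)-\theta_1|\xi|\ge c|\xi|$ for $|\xi|\le\Lambda(\theta_1)$, and so the first bound. It also bounds the second expression in (3.2) by the $L^2$ norm of $(1+|\xi|)(1+\xi^2/k^2)^{-k/2}$ on $|\xi|\ge\Lambda(\theta_1)$, which is at most $Ce^{-ck}$.

**Lemma 2.** *There is an absolute constant $H\ge1$ such that*
$$
\nu(\tau')\le e^{H(1+|\tau-\tau'|)}\nu(\tau)\qquad\text{for all }\tau,\tau'.
$$
*If an interval $J$ of length $\frac12$ contains $r$ of the points $\tau_j$, then $\min\{r,k\}\lesssim\nu(\tau)$ for $\tau\in J$.*

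*Proof.* Suppose that $\Delta\le Ce^{-cB}$ on an interval $J$ of length $\frac12$, with $1\le B\le k$. Take $\theta_1=\pi/4$. For every annihilator, $G$ is bounded in the strip and is $O(e^{-c'B})$ on $J$. By the two-constants theorem, it is $O(e^{-c''B})$ at the real points within distance 3 of $J$. By (3.2) the same holds for $F$, hence for $\Delta$. Since $\nu\ge1$, we get $\nu\gtrsim B$ within distance 2 of $J$.

Taking $J$ centred at $\tau'$ and $B=\nu(\tau')$ gives $\nu(\tau')\le C\nu(\tau)$ for $|\tau-\tau'|\le1$. Iteration proves the first claim.

For the second we may assume $1\le r\le p$. The product formula in the proof of Lemma 1 gives $e^{V(\xi)}\gtrsim(1+|\xi|)|\xi|^r/(r+1)!$, so $|F^{(r)}|\lesssim(r+1)!$ on $\mathbb R$. As $F$ has $r$ zeros in $J$, it follows that $|F|\lesssim(r+1)2^{-r}$ there. We conclude with $B=r$. ∎

The next estimate is the central one. It shows that the same function $\nu$ limits the growth of the elements of $E$.

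**Lemma 3.** *Let $\mu=\sum_jc_j\delta_{\tau_j}$ with $\|\mu\|_*\le1$, and $U(\zeta):=\sum_jic_j/(\zeta-\tau_j)$. Then*
$$
|U(\tau+i\theta)|\le(C/\theta)^{C\nu(\tau)},\qquad\tau\in\mathbb R,\quad0<\theta\le2 .
$$

*Proof.* In the upper half-plane, $U(\zeta)=\int_0^\infty\widehat\mu(\xi)e^{i\xi\zeta}d\xi$. In the lower one, $U$ is minus the integral over $(-\infty,0)$. We have $V(\xi)\le k+k\log(1+|\xi|/k)$ and $V(\xi)\le\pi|\xi|/2$. Hence the Cauchy–Schwarz inequality gives
$$
|U(\tau+i\theta)|\le(C/|\theta|)^{k+1}\ \text{ for }0<|\theta|\le2,\qquad|U(\tau+i\theta)|\le C\ \text{ for }|\theta|\ge\frac\pi2+\frac1{2H}. \tag{3.3}
$$
Put $\theta_0:=\frac\pi2-\frac1{2H}$ and $\theta_1:=\frac\pi2-\frac1{4H}$.

*Part I: the product $UF$.* We claim that, for every annihilator $F$, every $0<|\theta|<\pi/2$ and every $\phi\in C_c^1(\mathbb R)$,
$$
\Big|\int(UF)(\tau+i\theta)\,\phi(\tau)\,d\tau\Big|\lesssim\|\phi\|_{H^1(\mathbb R)}. \tag{3.4}
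$$
By symmetry take $\theta>0$, and write $\Lambda=\Lambda(\theta)$. Then
$$
(UF)(\zeta)=\int_{-\Lambda}^\infty Z(s)e^{is\zeta}ds,\qquad Z(s)=\int_0^{s+\Lambda}\widehat\mu(\xi)h(s-\xi)\,d\xi .
$$
The last integrand is bounded by $(1+|s|)^{1/4}e^{V(\xi)-V(\xi-s)}$ times a function of $\xi$ with $L^1$ norm at most 1.

If $s\le0$, then $0<\xi\le\xi-s\le\Lambda$, so $V(\xi)-V(\xi-s)\le\theta s$.

If $s>0$, we use that the integral over all of $\mathbb R$ equals $\sum_jc_je^{-is\tau_j}F(\tau_j)=0$. Thus $-Z(s)$ is the integral over $\{\xi<0\}\cup\{\xi>s+\Lambda\}$. On the first set $V(\xi)-V(\xi-s)\le0$, and on the second $V(\xi)-V(\xi-s)\le\theta s$.

In all cases $|Z(s)|e^{-\theta s}\le(1+|s|)^{1/4}$, which implies (3.4).

*Part II: the range $\theta\le\theta_0$.* Write $\nu=\nu(\tau)$. By (3.3) we may assume $\nu\le c_0k$, with $c_0$ a small constant. By the definition of $\nu$ and (3.2), there are an annihilator and a real $\sigma$ with $|\sigma-\tau|\le1$ and $|G(\sigma)|\ge ce^{-\nu}$.

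Map the strip $|\operatorname{Im}\zeta|<\theta_1$ conformally onto the disc $|z|<1$, sending $\sigma$ to 0. The segment $\tau+i[0,\theta_0]$ is mapped into $|z|\le r_0$, with $r_0<1$ absolute. Fix $r_0<r_1<r_2<r_3<1$. By Jensen's formula, $G$ has $O(\nu)$ zeros $z_i$ in $|z|\le r_3$. Dividing by their Blaschke product and applying Harnack's inequality, we get
$$
|G|\ge e^{-C\nu}\prod_i|z-z_i|\qquad\text{for }|z|\le r_2 .
$$
The mean of $\sum_i\log\big|r-|z_i|\big|$ over $r\in[r_1,r_2]$ is at least $-C\nu$. Hence $|G|\ge e^{-C\nu}$ on some circle $|z|=r$ in this range.

Return to the strip. If $c_0$ is small, (3.2) gives $|F|\ge e^{-C\nu}$ on a neighbourhood of width $e^{-C\nu}$ of the corresponding closed curve. Let $\chi$ be a cutoff function that passes from 1 inside to 0 outside within this neighbourhood, with $\|\chi\|_{C^2}\le e^{C\nu}$. Let $\Pi(\zeta):=\prod(\zeta-\tau_j)$, the product being over $\tau_j\in\operatorname{supp}\chi$. By Lemma 2 it has degree $O(\nu)$, again because $c_0$ is small.

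The function $\Pi U$ is holomorphic near $\operatorname{supp}\chi$. For $\zeta_0=\tau+i\theta$, the Cauchy–Pompeiu formula gives
$$
(\Pi U)(\zeta_0)=-\frac1\pi\iint(UF)(\zeta)\,\frac{\Pi(\zeta)\,\bar\partial\chi(\zeta)}{(\zeta-\zeta_0)F(\zeta)}\,dA(\zeta).
$$
On each horizontal line the fraction has $H^1$ norm at most $e^{C\nu}$. By (3.4), $|(\Pi U)(\zeta_0)|\le e^{C\nu}$. Since $|\zeta_0-\tau_j|\ge\theta$, the claim follows for $\theta\le\theta_0$.

*Part III: the range $\theta>\theta_0$.* On the strip $\theta_0\le\operatorname{Im}\zeta\le\theta_0+1/H$, consider the bounded holomorphic function
$$
U(\zeta)\exp\big(-A\,\nu(\tau)\cosh(H(\zeta-\tau-i\theta_0))\big).
$$
On the lower edge it is bounded by 1 if the constant $A$ is large, by Part II and Lemma 2. On the upper edge it is bounded by $C$, by (3.3). The maximum principle gives $|U(\tau+i\theta)|\le Ce^{A\nu(\tau)}$ in the strip. Larger $\theta$ are covered by (3.3). ∎

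**Lemma 4.** *Let $K\ge2$, $L\ge1$ and $|\theta|\le\pi/2$. Then $\gamma=\Gamma+\Gamma^c$, where $\Gamma$ is entire and, for every $N$,*
$$
|\Gamma(\tau+i\theta')|\le C\sqrt K\exp\big(K(\theta'-\theta)^2-K(|\tau|-L-1)_+^2\big), \tag{3.5}
$$
$$
|\widehat{\Gamma^c}(s)|\le C_N\,e^{\theta s-s^2/(4K)}\,e^{-L^2/2}(1+|s|)^{-N}. \tag{3.6}
$$

*Proof.* With $\beta=K/(K-1)\in(1,2]$, the convolution formula for Gaussians and a shift of the contour give
$$
\gamma(\zeta)=\sqrt{K\beta/\pi}\int_{\mathbb R}e^{-K(\zeta-\sigma-i\theta)^2}e^{-\beta(\sigma+i\theta)^2}d\sigma .
$$
Define $\Gamma$ by inserting a smooth cutoff $\chi(\sigma)$ that equals 1 on $[-L,L]$, vanishes outside $[-L-1,L+1]$, and has derivatives bounded independently of $L$. Then (3.5) is immediate. Moreover, $\widehat{\Gamma^c}(s)$ is $\sqrt\beta\,e^{\theta s-s^2/(4K)}$ times the Fourier transform of $(1-\chi(\sigma))e^{-\beta(\sigma+i\theta)^2}$. Integration by parts gives (3.6). ∎

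We can now prove a direct and an inverse estimate at the same scale.

**Lemma 5.** *Let $l\in\mathbb R$ and $\varrho(\xi):=\langle\xi\rangle/\nu(l)$. Then*
$$
\min_{f\in E}\|\gamma_lg-f\|_{\varrho^a}\lesssim\|g\|_{\varrho^b}\quad\text{whenever the right-hand side is finite}, \tag{3.7}
$$
$$
\|\gamma_lf\|_{\varrho^b}\lesssim\|f\|_{\min\{\varrho^a,\varrho^b\}}\quad\text{for all }f\in E. \tag{3.8}
$$

*Proof.* By translation take $l=0$, and write $\nu=\nu(0)$. Let $\varepsilon>0$ be a sufficiently small constant. For a frequency $\eta$ with $\varrho(\eta)\notin[\varepsilon,1/\varepsilon]$, we use Lemma 4 with
$$
\theta=V'(\eta),\qquad L=\frac{|\log\varrho(\eta)|}{4H},
$$
and with $K$ chosen below. We call the two parts $\Gamma_\eta$ and $\Gamma_\eta^c$. Such $\eta$ exist only if $k>1/\varepsilon$, and $L$ is large. We have $e^{-L^2/2}\le C_N\varrho(\eta)^{\pm N}$ for every $N$. By Lemma 2,
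$$
e^{-H-2HL}\nu\le\nu(\tau)\le e^{H+2HL}\nu\qquad\text{for }|\tau|\le2L. \tag{3.9}
$$

*Part I: the direct estimate.* Where $\varrho\ge\varepsilon$ we have $\varrho^a\lesssim\varrho^b$, so by Lemma 1 this part of $\widehat g$ needs no approximation. Assume then that $\widehat g$ is supported in $\{\varrho<\varepsilon\}$. There $\langle\eta\rangle=1+|\eta|\le\varepsilon k$, and we take $K=2\langle\eta\rangle\le k/2$. Write $\gamma g=g_1+g_2$, where
$$
g_1(\tau)=\frac1{2\pi}\int\widehat g(\eta)\,\Gamma_\eta(\tau)e^{i\eta\tau}d\eta,\qquad\widehat{g_2}(\xi)=\frac1{2\pi}\int\widehat{\Gamma_\eta^c}(\xi-\eta)\,\widehat g(\eta)\,d\eta .
$$
The convexity of $V(\xi)+\xi^2/(2k)$ gives
$$
V(\eta)-V(\xi)+\theta(\xi-\eta)-\frac{(\xi-\eta)^2}{4K}\le0 .
$$
Hence (3.6) and Young's inequality give $\|g_2\|_{\varrho^a}\lesssim\|g\|_{\varrho^b}$.

The function $\Gamma_\eta(\tau)e^{i\eta\tau}$ is a superposition of Dirac masses, so its distance from $E$ in $\|\cdot\|_*$ is at most $\int|\Gamma_\eta|\Delta\,d\tau$. For $|\tau|\le2L$ we have $\Delta(\tau)\lesssim e^{-\nu(\tau)}$, and (3.9) gives
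$$
\nu(\tau)\ge e^{-H}\langle\eta\rangle e^{2HL}\ge e^{-H}\langle\eta\rangle L^2 .
$$
For $|\tau|>2L$ we use $\Delta\le C_0$ and the decay in (3.5). Since $L$ is large, we obtain for every $N$
$$
e^{V(\eta)}\int|\Gamma_\eta|\Delta\,d\tau\lesssim e^{-c\langle\eta\rangle L^2}\le C_N\langle\eta\rangle^{-N-1}\varrho(\eta)^N=\frac{C_N\,\nu^{-N}}{1+|\eta|}.
$$
By the Cauchy–Schwarz inequality and $\varrho\ge1/\nu$, the distance of $g_1$ from $E$ in $\|\cdot\|_*$ is at most $C_N\nu^{b-N}\|g\|_{\varrho^b}$. As $\|\cdot\|_{\varrho^a}=\nu^{-a}\|\cdot\|_*$, taking $N\ge b-a$ proves (3.7).

*Part II: the inverse estimate.* The frequencies of $\gamma f$ with $\varrho\le1/\varepsilon$ are controlled by Lemma 1. Let $\varrho(\eta)>1/\varepsilon$, and by symmetry let $\eta>0$. Take $K=\eta/16$. For $f=\sum_jc_j\delta_{\tau_j}$,
$$
\widehat{\gamma f}(\eta)=I(\eta)+\frac1{2\pi}\int\widehat{\Gamma_\eta^c}(\eta-\xi)\widehat f(\xi)\,d\xi,\qquad I(\eta):=\sum_jc_j\Gamma_\eta(\tau_j)e^{-i\eta\tau_j}.
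$$
For all $\xi$ we have
$$
V(\xi)-V(\eta)-\theta(\xi-\eta)-\frac{(\xi-\eta)^2}{4K}\le0 .
$$
For $\xi\ge0$ this follows from concavity. For $\xi<0$ the left-hand side is at most $\pi|\xi|-\eta|\xi|/K$. By (3.6) and Young's inequality, the integral term satisfies the bound (3.8).

To estimate $I(\eta)$, let $\|f\|_*=1$ and let $U$ be as in Lemma 3. By the residue theorem, $2\pi|I(\eta)|$ is the modulus of the integral of $U\Gamma_\eta e^{-i\eta\zeta}$ along a contour enclosing $\mathbb R$. Below the axis we use the line $\operatorname{Im}\zeta=-2$. Above it we use the segment $|\tau|\le2L$ at height $\theta/4$, the two rays $|\tau|\ge2L$ at height $\theta+1/\eta$, and the vertical segments joining them.

Note that $\eta\theta\le V(\eta)\le\pi\eta/2$ and $V(\eta)\gtrsim\langle\eta\rangle\log(2+\eta/k)$. Since $k$ is large, also $\eta^{16}\lesssim e^{V(\eta)}$. On the three segments, Lemma 3 and (3.9) give
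$$
\log|U|\le C\varrho(\eta)^{-1/2}\langle\eta\rangle\log(2+\eta/k)\le V(\eta)/10 .
$$
Using (3.5) and $L\le\log(1+\eta)$, we bound the contributions as follows.

- On the lower line $|U|\le C$. The contribution is $\lesssim L\sqrt K\,e^{K(2+\pi/2)^2-2\eta}\lesssim1$.
- On the horizontal segment, $K\theta^2\le V(\eta)/10$ and $|e^{-i\eta\zeta}|\le e^{V(\eta)/4}$. The contribution is $\lesssim L\sqrt K\,e^{V(\eta)/2}\lesssim e^{3V(\eta)/4}$.
- On the vertical segments, $|\Gamma_\eta|\lesssim e^{-2\eta}$ because $L$ is large, and $|e^{-i\eta\zeta}|\lesssim e^{V(\eta)}$. The contribution is $\lesssim1$.
- On the rays, $\Gamma_\eta$ has $L^2$ norm $\lesssim e^{-2\eta}$. By Plancherel's theorem and concavity, $U$ has $L^2$ norm $\lesssim\eta^{1/4}e^{V(\eta)-\theta\eta}$. The contribution is $\lesssim1$.

Thus $e^{-V(\eta)}|I(\eta)|\lesssim e^{-V(\eta)/4}\|f\|_*$. On $\{\varrho>1/\varepsilon\}$, both $\varrho(\eta)$ and $\nu$ are at most $\langle\eta\rangle\lesssim V(\eta)$. So the $L^2$ norm of $\varrho^be^{-V/4}$ on this set is $\lesssim\nu^{-b}$. Since $\|f\|_*\le\nu^b\|f\|_{\min\{\varrho^a,\varrho^b\}}$, we obtain (3.8). ∎

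**Proposition 1.** *Let $-\frac14\le a\le0<b$, and let $T$ be any knot sequence as in Section 2.1. For every $t>0$, each $u\in\mathcal S(T)$ can be written as $u=v+z$ with $v,z\in\mathcal S(T)$ and*
$$
\|(x/t)^bv\|+\|(x/t)^az\|\lesssim\big\|\min\{(x/t)^a,(x/t)^b\}\,u\big\|. \tag{3.10}
$$

*Proof.* We may assume that the knots are distinct. Put
$$
X_l(\xi):=\frac{e^l\langle\xi\rangle}{kt},\qquad f_l:=\gamma_l\mu_u\in E,\qquad A_l:=\|f_l\|_{\min\{X_l^a,X_l^b\}}.
$$
Apply Lemma 1 to $u\mathbb 1_{x<t}$ with exponent $b$ and to $u\mathbb 1_{x>t}$ with exponent $a$. This shows that $(\int A_l^2dl)^{1/2}$ is bounded by a multiple of the right-hand side of (3.10). We claim that
$$
\gamma_l^2f_l=\mu_l'+\mu_l'',\qquad\mu_l',\mu_l''\in E,\qquad\|\mu_l'\|_{X_l^b}+\|\mu_l''\|_{X_l^a}\lesssim A_l. \tag{3.11}
$$
Write $X_l=\sigma\varrho$, with $\varrho$ as in Lemma 5 and $\sigma>0$ constant.

If $\sigma\le1$, take $\mu_l''=0$. Then (3.11) follows from (3.8), because $\sigma^b\le\sigma^a$.

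If $\sigma>1$, define $g$ by $\widehat g=\mathbb 1_{X_l\le1}\widehat{f_l}$. Then $\|g\|_{\varrho^b}\le\sigma^{-b}A_l$ and $\|f_l-g\|_{X_l^a}\le A_l$. By (3.7), there is $f\in E$ with $\|\gamma_lg-f\|_{\varrho^a}\lesssim\sigma^{-b}A_l$. Take $\mu_l':=\gamma_lf$. By (3.8),
$$
\|\mu_l'\|_{\varrho^b}\lesssim\|\gamma_lg\|_{\varrho^b}+\|\gamma_lg-f\|_{\varrho^a}\lesssim\sigma^{-b}A_l .
$$
The remainder $\mu_l''=\gamma_l^2(f_l-g)+\gamma_l(\gamma_lg-f)$ satisfies $\|\mu_l''\|_{X_l^a}\lesssim(1+\sigma^{a-b})A_l$. This proves (3.11).

The splitting that minimizes the sum of the squared norms in (3.11) depends continuously on $l$. Since $\int\gamma_l^4\,dl=\sqrt\pi/2$,
$$
\mu_u=\frac2{\sqrt\pi}\int\gamma_l\mu_l'\,dl+\frac2{\sqrt\pi}\int\gamma_l\mu_l''\,dl .
$$
Both terms lie in $E$. By Lemma 1, the real parts of the corresponding splines satisfy (3.10). ∎

**Remark 1.** Suppose that $u=f+g$ with arbitrary functions satisfying $\|x^bf\|\le\alpha$ and $\|x^ag\|\le\beta$, where $\alpha,\beta>0$. Choosing $t$ with $t^{-b}\alpha=t^{-a}\beta$ gives a splitting into splines with $\|x^bv\|\lesssim\alpha$ and $\|x^az\|\lesssim\beta$. On $\mathcal S$, the same holds with $1-x$ in place of $x$.

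### 3.2. Splitting with both endpoints

**Proposition 2.** *For every $\lambda>0$, each $u\in\mathcal S$ can be written as $u=v+z$ with $v,z\in\mathcal S$ and*
$$
\int_0^1x^qv^2+\lambda\int_0^1(1-x)^qz^2\lesssim\int_0^1\min\{x^q,\lambda(1-x)^q\}\,u^2. \tag{3.12}
$$

*Proof.* Let $|\cdot|_0$, $|\cdot|_1$ and $|\cdot|_{01}$ be the $L^2$ norms with weights $x^q$, $(1-x)^q$ and $x^q(1-x)^q$. We use $b=q/2$.

*Part I: $\lambda=1$.* Let $u=u_0+u_1$ be a splitting in $\mathcal S$ that minimizes $|u_0|_0+|u_1|_1$, and normalize the minimum to 1. We must show that $\epsilon:=|u|_{01}\gtrsim1$.

In the decomposition
$$
u_0=u\mathbb 1_{x<1/2}+\big(u_0\mathbb 1_{x>1/2}-u_1\mathbb 1_{x<1/2}\big),
$$
the first term is $O(\epsilon)$ in $|\cdot|_0$ and the second is $O(1)$ in $L^2$. Remark 1 with $a=0$ gives $v_0\in\mathcal S$ with $|v_0|_0\lesssim\epsilon$ and $\|u_0-v_0\|\lesssim1$.

The spline $u-v_0$ is now $O(1)$ in $L^2(0,\frac12)$, and its restriction to $(\frac12,1)$ is $O(\epsilon)$ in $|\cdot|_1$. Remark 1 at the endpoint 1, with $a=-\frac14$, gives $u-v_0=v_1+z$ in $\mathcal S$ with
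$$
|v_1|_1\lesssim\epsilon,\qquad\|(1-x)^{-1/4}z\|\lesssim1 .
$$
Also $|z|_{01}\lesssim\epsilon$. Cutting the integral at $1-\delta$ gives $|z|_0\lesssim\delta^{-q/2}\epsilon+\delta^{1/4}$. The splitting $u=(v_0+z)+v_1$ then shows that $1\lesssim\delta^{-q/2}\epsilon+\delta^{1/4}$ for all $\delta\in(0,1)$. A small fixed $\delta$ yields $\epsilon\gtrsim1$.

*Part II: general $\lambda$.* By reflection assume $\lambda\le1$, and let $A$ be the right-hand side of (3.12). Part I gives $u=u_0+u_1$ with
$$
\lambda(|u_0|_0^2+|u_1|_1^2)\lesssim\lambda|u|_{01}^2\le A .
$$
Using $u_0=u-u_1$ on $(0,\frac12)$, we get $\int\min\{x^q,\lambda\}u_0^2\lesssim A$. Proposition 1 with $a=0$ and $t^q=\lambda$ gives $u_0=v+z_0$ with $|v|_0^2+\lambda\|z_0\|^2\lesssim A$. Take $z=z_0+u_1$. ∎

### 3.3. Boundary values

Define
$$
s(T):=\min\{\|u\|^2:\ u\in\mathcal S(T),\ u(0)=1\}.
$$
The competitor $g_{t_1}$ shows that $s(T)\le t_1/(2p+1)\le t_1/3$. The first part of the next lemma is in the spirit of the comparison theorems for Müntz systems [5].

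**Lemma 6.** *(i) If $T'$ has no more entries than $T$, and $t_j'\ge\lambda t_j$ for all its entries, then $s(T')\ge\lambda s(T)$.*

*(ii) For $u\in\mathcal S(T)$ and $0\le x\le s=s(T)$, it holds $|u(x)-u(0)|^2\le\frac32xs^{-2}\|u\|^2$.*

*Proof.* Let the knots be distinct, and let $f=\sum_jc_jg_{t_j}$ be the minimizer, so that $\int fu=s\,u(0)$ for all $u\in\mathcal S(T)$. Put $\Psi(t):=\int fg_t$, so that $\Psi(t_j)=s$. We first show that $c_j\Psi'(t_j)\ge0$ for all $j$, and that on $[0,t_1]$ the function $f$ is convex up to its first sign change.

If $f$ vanishes on a knot span, then by minimality it vanishes to the right of it. We discard the corresponding knots, for which $c_j=0$. So assume that $f$ vanishes on no subinterval of $(0,t_n)$.

The function
$$
t^p(\Psi(t)-s)=\int_0^tf(x)(t-x)^pdx-st^p
$$
has a zero of order $p$ at 0 and vanishes at the $n$ knots. By Rolle's theorem, its $p$-th derivative $p!\,(\int_0^tf-s)$ has $n$ distinct zeros. Hence $f$ has at least $n-1$ sign changes. A further zero or a double zero of $\Psi-s$ in $(0,t_n]$ would give at least $n$.

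Let $f_r:=(-1)^rf^{(r)}$. For $r<p$, the function $f_r$ is continuous and vanishes at $t_n$, so $f_{r+1}$ has at least as many sign changes as $f_r$. But $f_p(x)=p!\sum_{t_j>x}c_jt_j^{-p}$ is constant on each of $n$ intervals. So every $f_r$ has exactly $n-1$ sign changes.

Just before each sign change of $f_r$, and just before $t_n$, the function $f_{r+1}$ has the sign of $f_r$. This accounts for all sign changes of $f_{r+1}$. By induction, all $f_r$ are non-negative up to the first sign change of $f$. This gives the convexity, which is trivial for $p=1$. It also shows that $f_p$ has signs $+,-,+,\dots$, so $c_j$ has sign $(-1)^{j-1}$. Finally, $\Psi-s$ is negative near 0, and its only zeros in $(0,t_n]$ are the simple zeros $t_j$. So $\Psi'(t_j)$ also has sign $(-1)^{j-1}$.

Differentiating the minimum gives $\partial s/\partial t_j=2c_j\Psi'(t_j)\ge0$. Since $s(\lambda T)=\lambda s(T)$, and removing knots cannot decrease $s$, this proves (i).

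For (ii), take the identity $\partial_xg_t+\partial_tg_t=-(p/t)g_t$ at $t=t_j$, multiply by $c_jf$, integrate and sum over $j$. This gives
$$
s\,f'(0)=-\tfrac12+\sum_jc_j\Psi'(t_j)\ge-\tfrac12 .
$$
By convexity, $f(x)\ge1-x/(2s)$ on $[0,s]$. Let $\mathcal K$ be the reproducing kernel of $\mathcal S(T)$, so that $\mathcal K(x,0)=f(x)/s$. Applying (i) to the knots $t_j-x\ge(1-x/t_1)t_j$ gives
$$
s\,\mathcal K(x,x)\le(1-x/t_1)^{-1}\le1+x/(2s).
$$
Hence $\mathcal K(x,x)-2\mathcal K(x,0)+\mathcal K(0,0)\le\frac32xs^{-2}$, which is (ii). ∎

**Lemma 7.** *Let $\mathcal S=\mathcal S(T)$ and $s=s(T)$, and scale $\varphi_{\rm L}$ so that $\varphi_{\rm L}(0)=1$. For all $w\in\mathcal W_q$ and $u\in\mathcal S$,*
$$
s\,w(s)\,u(0)^2\lesssim\int_0^1wu^2,\qquad\int_0^1w\varphi_{\rm L}^2\approx s\,w(s).
$$

*Proof.* For $0\le x\le s$, the restriction of $u$ to $[x,\frac23]$, translated to the origin, is a spline with knots $\min\{t_j,\frac23\}-x\ge t_j/3$, the last one counted $k$ times. Lemma 6(i) gives $s\,u(x)^2\le3\int_0^{2/3}u^2$. Integrating over $(0,s/6)$, we find
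$$
s\,u(0)^2\le3\int_0^{2/3}u^2\le6\int_{s/6}^{2/3}u^2. \tag{3.13}
$$
By (2.1), $w\gtrsim w(s)$ on $[s/6,\frac23]$. This proves the first claim, and the lower bound in the second.

By (2.1) we also have $w(x)\lesssim w(s)(1+x/s)^q$. Together with (3.13), this gives $\int wu^2\lesssim w(s)\int(x/s)^qu^2$ for $u\in\mathcal S$. By the definition of $\varphi_{\rm L}$, it remains to find $v\in\mathcal S$ with
$$
v(0)\gtrsim1,\qquad v(1)=0,\qquad\int(x/s)^qv^2\lesssim s .
$$

Let $f$ be the minimizer that defines $s$, let $f^\sharp(x):=\int_x^1f$, and put $\tilde f:=(1-x)f-kf^\sharp$. The terms of degree $p+1$ cancel, so $\tilde f\in\mathcal S$. We have $\tilde f(1)=0$. Since $\int f=s$, we also have $\tilde f(0)=1-ks\ge\frac13$.

Integration by parts shows that $f^\sharp$ is orthogonal to the polynomials of degree less than $p$. Its Legendre expansion then gives $p(p+1)\|f^\sharp\|^2\le\int x(1-x)f^2$. Hence $\|\tilde f\|^2\lesssim s$.

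The space $\{u\in\mathcal S:u(1)=0\}$ is obtained by removing the last entry of $T$. In this space, apply Proposition 1 with $a=-\frac14$, $b=q/2$ and $t=Rs$, where $R\ge1$. We get $\tilde f=v+z$ with
$$
\int(x/t)^qv^2+\int(x/t)^{-1/2}z^2\lesssim s .
$$
It follows that $\int_0^sz^2\lesssim R^{-1/2}s$. Using $z=\tilde f-v$ for $x>t$, it also follows that $\|z\|^2\lesssim s$. Averaging Lemma 6(ii) over $(0,R^{-1/4}s)$ gives $z(0)^2\lesssim R^{-1/4}$. For a large constant $R$ we thus have $v(0)\ge\frac16$, as required. ∎

### 3.4. The condition number

**Theorem 1.** *For every $q\ge1$ there is a constant $C_q$ such that, for every degree $p\ge1$, every open knot vector, every $w\in\mathcal W_q$ and every $\boldsymbol c\in\mathbb R^m$,*
$$
C_q^{-1}\sum_{i=1}^mw(x_i)c_i^2\le\int_0^1w\Big(\sum_{i=1}^mc_i\varphi_i\Big)^2dx\le C_q\sum_{i=1}^mw(x_i)c_i^2 .
$$

*Proof.* Write $u=u_{\rm L}+u_{\rm R}+\sum_Iu_I+y$ according to the groups of basis functions. By Lemma 7 and its reflection, the maps $u\mapsto u_{\rm L}$ and $u\mapsto u_{\rm R}$ are bounded in $L^2(w)$.

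By (2.1), $w$ varies by at most a factor $2^q$ on each dyadic interval. For a weight that is constant on each dyadic interval, the spaces $\mathcal S_I$ and $Y$ are mutually orthogonal. Hence
$$
\int wu^2\approx\int wu_{\rm L}^2+\int wu_{\rm R}^2+\sum_I\int wu_I^2+\int wy^2. \tag{3.14}
$$

We first prove the theorem with auxiliary nodes $y_i$ that do not depend on $w$. For $\varphi_i\in\mathcal S_I$ take any $y_i\in I$. For $\varphi_{\rm L}$ take $y_i=s$, as Lemma 7 allows, and proceed symmetrically for $\varphi_{\rm R}$. For $\varphi_i\in Y$ define $y_i\in(0,1)$ and $\rho_i>0$ by
$$
\alpha_i:=\int x^q\varphi_i^2=\rho_i\,y_i^q,\qquad\beta_i:=\int(1-x)^q\varphi_i^2=\rho_i(1-y_i)^q .
$$

By (3.14), the projection $u\mapsto y$ is bounded for both weights $x^q$ and $(1-x)^q$. So Proposition 2 also holds with $Y$ in place of $\mathcal S$. The reverse of (3.12) holds pointwise, with constant 2, for every splitting. Therefore, for $y=\sum c_i\varphi_i\in Y$,
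$$
\int\min\{x^q,\lambda(1-x)^q\}y^2\approx\min_{\substack{v,z\in Y\\v+z=y}}\int\big(x^qv^2+\lambda(1-x)^qz^2\big)=\sum_i\frac{\lambda\alpha_i\beta_i}{\alpha_i+\lambda\beta_i}c_i^2\approx\sum_i\min\{\alpha_i,\lambda\beta_i\}c_i^2 .
$$
In other words,
$$
\int wy^2\approx\sum_i\rho_i\,w(y_i)c_i^2 \tag{3.15}
$$
for $w=\min\{x^q,\lambda(1-x)^q\}$, uniformly in $\lambda$. For $w=x^q$ and $w=(1-x)^q$, (3.15) is an equality.

Any $w\in\mathcal W_q$ can be written as $(1-x)^qg(r)$ with $r=x^q/(1-x)^q$, where $g(r)$ is non-decreasing and $g(r)/r$ is non-increasing. Such a $g$ is within a factor 2 of its least concave majorant. The latter has the form $A+Br+\int\min\{r,\lambda\}\,d\pi(\lambda)$, with $A,B\ge0$ and a positive measure $\pi$; see [2, Section 5.4]. Hence (3.15) holds for all $w\in\mathcal W_q$.

Taking $w=1$ gives $\rho_i\approx1$. With (3.14), this proves the theorem for the nodes $y_i$. Applying it to $u=\varphi_i$ with $w=x$ and $w=1-x$ gives $x_i\approx y_i$ and $1-x_i\approx1-y_i$. By (2.1), $w(x_i)\approx w(y_i)$. ∎

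We denote by $\kappa$ the ratio of the extreme eigenvalues.

**Theorem 2.** *Under Assumption 1, for every degree and all open knot vectors, the preconditioner (3.1) satisfies*
$$
\kappa\big(\mathbf P^{-1/2}\mathbf M\mathbf P^{-1/2}\big)\le C_q^{2d}\,\Theta^2 .
$$

*Proof.* Apply Theorem 1 to the weight $\widetilde\omega$, one variable at a time, and then use $\widetilde\omega\le\omega\le\Theta\widetilde\omega$. In the sense of quadratic forms, this gives
$$
\Theta^{-1}C_q^{-d}\,\mathbf D\le\mathbf Q^T\mathbf M\mathbf Q\le\Theta\,C_q^d\,\mathbf D. \tag{3.16}
$$
Since $\mathbf P=\mathbf Q^{-T}\mathbf D\mathbf Q^{-1}$, the claim follows. ∎

## 4. Mass preconditioner on a multipatch domain

The univariate basis depends on the geometry only through $q$, and at each endpoint only one of its functions is non-zero. The local bases can therefore be glued directly. The argument is the element-by-element one of Wathen [21]. Vertex functions of small $L^2$ norm play a similar role for high-order finite elements in [1].

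We use the same basis for equal knot vectors, and mirror bases for mirror knot vectors. For a symmetric knot vector we choose a basis that the reflection permutes up to signs. This is possible because the reflection exchanges the spaces $\mathcal S_I$ in pairs, and exchanges $\varphi_{\rm L}$ with $\varphi_{\rm R}$. In $Y$ it exchanges the eigenspaces of the eigenvalues $\lambda$ and $1/\lambda$, and the eigenspace of 1 has an orthogonal basis of even and odd functions.

Let $\boldsymbol c$ collect the coefficients of all patches in these bases. Each condition in the definition of $\mathcal V$ amounts to equations that involve at most two entries of $\boldsymbol c$. Each connected component of the graph of these equations contributes at most one free parameter. The solution space therefore has a basis of vectors with pairwise disjoint supports, which we take as the columns of a matrix $\mathbf Z$. Then
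$$
\mathbf D_{\rm mp}:=\mathbf Z^T\operatorname{diag}_r(\mathbf D^{(r)})\,\mathbf Z
$$
is diagonal. Let $\mathbf R$ select one local copy of each global B-spline coefficient. We define
$$
\mathbf P_{\rm mp}^{-1}:=\mathbf Q_{\rm mp}\mathbf D_{\rm mp}^{-1}\mathbf Q_{\rm mp}^T,\qquad\mathbf Q_{\rm mp}:=\mathbf R\operatorname{diag}_r(\mathbf Q^{(r)})\,\mathbf Z .
$$

**Theorem 3.** *Under Assumption 2, for every degree, all knot vectors, and any number and arrangement of the patches, the mass matrix $\mathbf M$ of $\mathcal V$ satisfies*
$$
\kappa\big(\mathbf P_{\rm mp}^{-1/2}\mathbf M\mathbf P_{\rm mp}^{-1/2}\big)\le C_q^{2d}\,\Theta^2 .
$$

*Proof.* The matrix $\mathbf Q_{\rm mp}$ is a change of basis in $\mathcal V$, and
$$
\mathbf Q_{\rm mp}^T\mathbf M\mathbf Q_{\rm mp}=\mathbf Z^T\operatorname{diag}_r\big(\mathbf Q^{(r)T}\mathbf M^{(r)}\mathbf Q^{(r)}\big)\mathbf Z .
$$
It suffices to apply (3.16) on each patch. ∎

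## 5. Preconditioner application and cost

Let $N_{\rm dof}$ be the sum of the dimensions of the patch spaces. The setup consists of univariate computations, $N_{\rm dof}$ evaluations of the Jacobian, and the gluing of Section 4. On one patch, the preconditioner is applied to a vector $\boldsymbol z$ as follows.

**Algorithm 1.**

1. Compute $\widetilde{\boldsymbol z}=(\mathbf Q_d^T\otimes\dots\otimes\mathbf Q_1^T)\boldsymbol z$, one direction at a time.
2. Compute $\widetilde{\boldsymbol y}=\mathbf D^{-1}\widetilde{\boldsymbol z}$.
3. Compute $\boldsymbol y=(\mathbf Q_d\otimes\dots\otimes\mathbf Q_1)\widetilde{\boldsymbol y}$.

On several patches, the products with $\mathbf R$ and $\mathbf Z$ add $O(N_{\rm dof})$ FLOPs. For arbitrary knots, dense factors give the cost $O(mN_{\rm dof})$, where $m$ is the largest univariate dimension. For the usual meshes the cost is lower.

**Proposition 3.** *Let $A,\alpha>0$. Suppose that every univariate space, of dimension $m$, has at most $A(p+mx^\alpha)$ knots in each of $(0,x]$ and $[1-x,1)$, counted with multiplicity, for all $0<x<1$. Then the bases can be chosen so that $\mathbf P^{-1}$ and $\mathbf P_{\rm mp}^{-1}$ are applied in $O(pN_{\rm dof})$ FLOPs. The constant depends only on $A$, $\alpha$ and $d$.*

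*Proof.* Define the basis of each $\mathcal S_I$ by the banded Cholesky factor of its mass matrix, or by reflecting such a basis. The corresponding change of basis costs $O(pm)$ in total, and so does the $L^2$-projection $\Pi_\circ$ onto $\bigoplus_I\mathcal S_I$.

Let $n_\Gamma$ be the number of B-splines that belong to no $\mathcal S_I$. Each basis function of $Y$ is the image under $1-\Pi_\circ$ of a combination of these B-splines. Hence a product with $\mathbf Q_\ell$ or $\mathbf Q_\ell^T$ costs $O(pm+n_\Gamma^2)$.

Let $x_*=(p/m)^{1/\alpha}$. By assumption, only $O(p)$ B-splines have a support that meets $[0,x_*]\cup[1-x_*,1]$. Any other B-spline counted in $n_\Gamma$ has in the interior of its support one of the $O(1+\log(m/p))$ dyadic endpoints in $[x_*,1-x_*]$. Each such point accounts for at most $p+1$ B-splines. Thus
$$
n_\Gamma^2=O\big(p^2(1+\log(m/p))^2\big)=O(pm). \qquad ∎
$$

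The hypothesis holds for quasi-uniform meshes, and for meshes graded algebraically towards the endpoints, when all interior knots have the same multiplicity.

## 6. Examples and comparison

Assumption 1 holds in the following cases.

- **Regular parametrizations**, with $q=1$ and $\Theta=\omega_{\max}/\omega_{\min}$.
- **Polar and spherical patches**, where $\omega$ is comparable to $x_1$ and to $x_1^2x_2(1-x_2)$, respectively, with $q=2$.
- **Planar patches with four singular vertices**, where $\omega$ is comparable to $x_1(1-x_1)+x_2(1-x_2)$, with $q=2$.
- **Bézier patches** whose Jacobian is not identically zero and has non-negative Bernstein coefficients in degree $q$. Checking these signs is a standard validity test [12].

In the last case $\Theta=1$, so the bound depends on $d$ and $q$ alone, however distorted or collapsed the patches are. In particular, one absolute constant covers all conforming meshes of convex bilinear quadrilaterals, including those degenerated to triangles. A Jacobian with an isolated zero in the middle of an edge is not covered, unless the patch can be divided there along a $C^0$ line.

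The next result shows that a diagonal scaling in the B-spline basis, as in [15], cannot give Theorem 2.

**Proposition 4.** *Let $d=2$ and $\omega=x_1$, and let there be no interior knots. For every positive diagonal matrix $\boldsymbol\Sigma$, the condition number of $\mathbf M$ preconditioned by $\boldsymbol\Sigma\widehat{\mathbf M}\boldsymbol\Sigma$ is at least $(p+2)^2/(4(p+1))$.*

*Proof.* Suppose that $\alpha\boldsymbol\Sigma\widehat{\mathbf M}\boldsymbol\Sigma\le\mathbf M\le\beta\boldsymbol\Sigma\widehat{\mathbf M}\boldsymbol\Sigma$. Take a basis function $\widehat B_i$ whose first factor is $(1-x_1)^p$, and let $\sigma=[\boldsymbol\Sigma]_{i,i}$. Comparing the diagonal entries of the matrices and of their inverses gives
$$
\beta\sigma^2\ge\frac{[\mathbf M]_{i,i}}{[\widehat{\mathbf M}]_{i,i}}=\frac1{2p+2},\qquad\alpha\sigma^2\le\frac{[\widehat{\mathbf M}^{-1}]_{i,i}}{[\mathbf M^{-1}]_{i,i}}=\frac2{(p+2)^2}.
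$$
The last quotient is the ratio of the values at $(0,0)$ of the reproducing kernels of the polynomials of degree $p$ for the weights $1$ and $x$. These classical values are $(p+1)^2$ and $(p+1)^2(p+2)^2/2$; see [4, Section 4.5]. Dividing the two inequalities gives the claim. ∎

## 7. Conclusions

We have shown that one spline basis diagonalizes the mass matrices of all weights in $\mathcal W_q$, up to a constant that depends on neither the degree nor the knots. For conforming multipatch domains whose Jacobians are comparable to such weights in each variable, this gives a preconditioner with condition number at most $C_q^{2d}\Theta^2$. Under the mesh condition of Proposition 3, it costs $O(pN_{\rm dof})$ FLOPs.

The proof gives no useful numerical value for $C_q$, and we have not carried out numerical tests. We also do not claim that the condition number tends to 1 under mesh refinement, as it does in [15] on a regular patch. Jacobians that degenerate at arbitrary points of a patch remain an open case.
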